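# Approximating the Convex Hull of Nonlinear Network Flows Under Cycle Constraints with a Common Line Limit

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study lossless networks in which each line flow is a weighted copy of one nonlinear, odd and increasing function of a difference of nodal variables, and all differences obey a common limit. The best convex relaxation of these constraints is their convex hull. For every Hölder continuous flow law, we give a semidefinite relaxation that is within a constant factor of this hull on all networks. The factor is below 5 for electric power with an angle limit of at most π/2, and below 7 for gas and water. For strictly concave laws, a factor arbitrarily close to one is NP-hard to attain. On planar networks, it is attained by linear programs of quadratic size for each fixed accuracy. We also show that discarding all cycle constraints enlarges the hull of the feasible injections by only O(log n) on n nodes, and by a constant on planar networks, with constants depending on the law. For a linear law, this factor can approach n − 1. Finally, for the power, gas and water laws, we obtain convex inner approximations whose accuracy on each network is within a constant of the best possible.**

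## I. Introduction

In electric power, water and natural gas networks, the flow on a line is set by the difference of two nodal variables, such as phase angles or pressure heads. These differences sum to zero around every cycle. When the flow law is nonlinear, the resulting cycle constraints make the minimum-cost network flow problem (NFP) non-convex [1], [2]. For lossless power networks, a version of the feasibility problem is strongly NP-hard [3].

Zholbaryssov and Domínguez-García [1] convexify this problem by penalizing the cycle constraints, by dropping them, or by lowering line capacities. Their guarantees require uncongested lines or a special cycle structure, and they leave the accuracy of their inner approximation open [1, Remark 2]. The underlying question is how close a tractable convex model can come to the best convex model on an arbitrary network.

In the literature, the convex hull of the power injection region has been described for lossless cycles and some related graphs [4]. Bounded treewidth permits accurate linear programs [5]. For general graphs, one has semidefinite relaxations [6], line-by-line envelopes [7], and convex restrictions [8]. The gap between term-by-term relaxation and the convex hull is known for bilinear functions [9]. We are not aware of an earlier tractable relaxation of line-limited nonlinear flows whose gap to the hull is bounded independently of the network.

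Our first result is such a relaxation (Proposition 1). For strictly concave laws, some constant loss is unavoidable unless P = NP (Proposition 2). The second result is that, for a nonlinear law, the classical NFP is already within a logarithmic factor of the hull, and within a constant on planar networks (Proposition 3). The logarithm is necessary for Hölder laws, even if every line is convexified exactly (Proposition 4). The third result is an approximation scheme for the hull on planar networks (Proposition 5). The last addresses the accuracy question of [1] by comparison with all convex sets (Proposition 6).

We borrow Krivine's rounding for Grothendieck's inequality [10], in the algorithmic form of [11]. The logarithmic bounds adapt the comparison between orderings and cuts due to Charikar, Makarychev and Makarychev [12]. The planar scheme follows the decomposition strategy of Baker [13], and its median construction is suggested by Harris's colliding particles [14].

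Our gap bounds concern the network constraints, with injection bounds imposed afterwards. They do not give an approximation ratio for the cost of the non-convex problem with injection bounds. The planar scheme has very large constants and is mainly of theoretical interest.

## II. Preliminaries

In this section, we fix notation, formulate the problem, and evaluate the relevant constants for three applications.

### A. Graph-Theoretic Notions

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph with $n\ge2$ nodes and edge weights $\gamma_{ij}>0$, and let $\Gamma=\operatorname{diag}(\gamma)$. Orient the edges arbitrarily, and let $M$ be the incidence matrix, so that $(M^\top\theta)_{ij}=\theta_i-\theta_j$. Flows obey the convention $f_{ji}=-f_{ij}$.

Let $d$ be the smallest maximum out-degree among all orientations of $\mathcal G$. Planar graphs have $d\le3$. We use two further facts about them.

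**(G1)** [15], [16] There is an absolute constant $c_0$ with the following property. For every $D\ge1$, a planar graph has a random partition into clusters such that nodes in the same cluster are within distance $D$ in the graph, and each ball of radius $\rho$ meets more than one cluster with probability at most $c_0\rho/D$.

**(G2)** [17] A planar graph of radius $D$ has a tree decomposition with $O(n)$ bags of size $O(D)$, computable in polynomial time.

### B. Network Flow Problem Formulation

The *flow law* $g:[-\phi,\phi]\to\mathbb R$ is odd, continuous and strictly increasing. Unless stated otherwise, it is not linear. Put $\bar g=g(\phi)$. The feasible flows and injections are

$$\mathcal F=\{\Gamma g(M^\top\theta):\|M^\top\theta\|_\infty\le\phi\},\qquad \mathcal U=M\mathcal F. \tag{1}$$

Equivalently, $f\in\mathcal F$ if $|f_{ij}|\le\gamma_{ij}\bar g$ and the numbers $g^{-1}(f_{ij}/\gamma_{ij})$ sum to zero around each cycle. For convex costs $F_i$, the problem studied in [1] is

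$$\mathbf{P0}:\quad\min\sum_iF_i(u_i)\quad\text{subject to}\quad u\in\mathcal U,\quad\underline u\le u\le\overline u .$$

Every convex relaxation of $\mathcal U$ contains $\operatorname{conv}\mathcal U$, which is also the set of time averages of feasible injections. The *gap* of a convex set $\mathcal X\supseteq\mathcal F$ is the least $\alpha$ such that $M\mathcal X\subseteq\alpha\operatorname{conv}\mathcal U$.

We use three compact, convex, centrally symmetric sets that do not depend on $g$:

$$\begin{aligned}
\mathcal B&=\{\Gamma x:\|x\|_\infty\le1\},\\
\mathcal L&=\{\Gamma M^\top v:\|M^\top v\|_\infty\le1\},\\
\mathcal S&=\{\Gamma x:x_{ij}=\operatorname{Im}Z_{ij},\ Z\in\mathbb C^{n\times n},\ Z\succeq0,\ Z_{ii}=1\}.
\end{aligned}$$

The flow set of the classical NFP is $\bar g\mathcal B$. Rank-one matrices show that $\Gamma\sin(M^\top\vartheta)\in\mathcal S$ for all $\vartheta\in\mathbb R^n$. Hence, for any vectors $\vartheta^{(k)}$,

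$$\sum_k|a_k|\le\alpha\quad\Longrightarrow\quad\sum_ka_k\,\Gamma\sin(M^\top\vartheta^{(k)})\in\alpha\mathcal S. \tag{2}$$

### C. Measures of Nonlinearity

Let $r(x)=g(x)-\bar gx/\phi$, and define

$$\omega=\max|r|,\qquad b_k=\frac2\phi\int_0^\phi r(x)\sin\frac{k\pi x}{\phi}\,dx,\qquad A=\sum_{k\ge1}|b_k|,$$

$$\delta=\frac14\max_{t\in[0,\phi]^4}\ \sum_{k\in\mathbb Z_4}g(t_{k+1}-t_k). \tag{3}$$

The four differences in (3) have mean zero, while the corresponding flows have mean $\delta$.

**Lemma 1.** We have $0<\omega/12\le\delta\le\omega$. If $g$ is Hölder continuous, then $A<\infty$.

*Proof.* The linear part of $g$ cancels in (3), so $\delta\le\omega$. For $x,y\ge0$ with $x+y\le\phi$, the levels $(0,x,x+y,x+y)$, taken in both orders, give

$$|r(x)+r(y)-r(x+y)|\le4\delta .$$

Choose $x_0\in[0,\phi]$ with $|r(x_0)|=\omega$, and let $x_1=\min\{x_0,\phi-x_0\}$. Since $r(\phi)=0$, we get $|r(x_1)|\ge\omega-4\delta$. Taking $x=y=x_1$ gives $2|r(x_1)|\le\omega+4\delta$. Thus $\omega\le12\delta$.

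If $g$ is Hölder continuous, the $2\phi$-periodic extension of $r$ is Hölder continuous and of bounded variation. Such functions have absolutely convergent Fourier series [18, Ch. VI, §3]. □

Our main constant is

$$C=1+\frac{KA}{\delta},\qquad K=\frac{\pi}{2\ln(1+\sqrt2)}<1.783 .$$

### D. Application Examples

Lossless power networks with fixed voltage magnitudes have $g(x)=\sin x$, with $\phi\le\pi/2$. Pipe networks have the *power law* $g(x)=\operatorname{sgn}(x)|x|^{1/\beta}$ with $\beta>1$. Here $\beta=2$ for gas and for the Darcy–Weisbach model, and $\beta=1.85$ for the Hazen–Williams model.

**Lemma 2.** For the sine law, $C<5$. For the power laws with $\beta\in\{1.85,2\}$, $C<7$.

*Proof.* Equally spaced levels give $\delta\ge(3g(\phi/3)-\bar g)/4$.

For the sine law, this reads $\delta\ge\sin^3(\phi/3)$. With $s=\phi^2/\pi^2\le1/4$, integration gives

$$|b_k|=\frac{2\phi^2\sin\phi}{\pi^3k(k^2-s)}\le\frac{2\phi^2}{\pi^3k^3}\cdot\frac{\sin\phi}{1-s}.$$

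Apply the product formula for the sine, together with $e^{-36z/35}\le1-z$ for $0\le z\le1/36$ and $1-z\le e^{-z}$. This yields

$$A\le\frac{2\zeta(3)}{\pi^3}\phi^3e^{-0.64s},\qquad\delta\ge\frac{\phi^3}{27}e^{-0.57s}. \tag{4}$$

Hence $A/\delta<2.1$ and $C<4.75$.

For a power law, scale to $\phi=1$ and put $a=1/\beta$. Two integrations by parts give

$$b_k=\frac{2a(1-a)}{(k\pi)^2}\int_0^1x^{a-2}\sin(k\pi x)\,dx,$$

which is positive because $x^{a-2}$ decreases. Summing the sines in the definition of $b_k$ and using the Riemann–Lebesgue lemma, we obtain

$$A=\int_0^1(x^a-x)\cot\frac{\pi x}2\,dx\le\frac2\pi(\beta-1)-\frac\pi6\Big(\frac1{a+2}-\frac13\Big),$$

where we used $\cot z\le1/z-z/3$. For $\beta=2$, we have $A\le0.602$ and $\delta\ge0.183$. For $\beta=1.85$, we have $A\le0.510$ and $\delta\ge0.164$. □

## III. A Semidefinite Relaxation with Constant Gap

In this section, we approximate the hull on general networks, and then show that a constant loss is necessary.

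### A. The Relaxation and Its Rounding

The following lemma constructs points of the hull from arbitrary labelings of the nodes.

**Lemma 3.** For any $p,q\in\{-1,1\}^n$, the flow with entries $\frac\delta2\gamma_{ij}(p_iq_j-p_jq_i)$ is the average of four members of $\mathcal F$.

*Proof.* Define $\sigma_i\in\mathbb Z_4$ by $q_i+\mathrm ip_i=\sqrt2\,e^{\mathrm i\pi(2\sigma_i+1)/4}$. Then

$$\tfrac12(p_iq_j-p_jq_i)=\sin\tfrac\pi2(\sigma_i-\sigma_j).$$

Let $t$ attain (3), and put $\theta_i^{(k)}=t_{\sigma_i+k}$ for $k\in\mathbb Z_4$. All entries lie in $[0,\phi]$, so these four states are feasible. If $\sigma_i-\sigma_j=m$, the average of $g(\theta_i^{(k)}-\theta_j^{(k)})$ is $\frac14\sum_kg(t_{k+m}-t_k)$. Since $g$ is odd, this equals $0,\delta,0,-\delta$ for $m=0,1,2,3$, respectively. □

When $A<\infty$, define $\mathcal R=\bar g\mathcal L+A\mathcal S$. Replacing $\mathcal U$ by $M\mathcal R$ in P0 gives

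$$\begin{aligned}
\mathbf{P1}:\quad\min\ &\sum_iF_i(u_i)\\
\text{subject to }\ &u=Mf,\quad\underline u\le u\le\overline u,\\
&f_{ij}=\gamma_{ij}\big(\bar g(v_i-v_j)+A\operatorname{Im}Z_{ij}\big),\\
&\|M^\top v\|_\infty\le1,\quad Z\succeq0,\quad Z_{ii}=1 .
\end{aligned}$$

We now state the first main result.

**Proposition 1.** On every network,

$$\bar g\mathcal L\subseteq\operatorname{conv}\mathcal F,\qquad\frac\delta K\,\mathcal S\subseteq\operatorname{conv}\mathcal F. \tag{5}$$

If $A<\infty$, then

$$\operatorname{conv}\mathcal F\subseteq\mathcal R\subseteq C\operatorname{conv}\mathcal F. \tag{6}$$

*Proof.* The mean of a random element of $\mathcal F$ belongs to $\operatorname{conv}\mathcal F$. We construct such elements for both sets in (5).

Let $\|M^\top v\|_\infty\le1$. Draw $\tau$ uniformly from $[0,1)$ and put $\theta_i=\phi\lfloor v_i+\tau\rfloor$. On each edge, $\theta_i-\theta_j$ lies in $\{-\phi,0,\phi\}$ and has mean $\phi(v_i-v_j)$. At these three points, $g(x)=\bar gx/\phi$. The mean flow is therefore $\bar g\Gamma M^\top v$.

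Next, let $Z=X+\mathrm iY\succeq0$ have unit diagonal, and put $c=\ln(1+\sqrt2)$. With functions and powers applied entrywise, define

$$\Sigma=\begin{bmatrix}\sinh(cX)&\sin(cY)\\ \sin(cY)^\top&\sinh(cX)\end{bmatrix}=\sum_{k\ge0}\frac{c^{2k+1}}{(2k+1)!}\begin{bmatrix}X&(-1)^kY\\(-1)^kY^\top&X\end{bmatrix}^{\circ(2k+1)}.$$

The matrices on the right are real representations of $Z$ or $\bar Z$, so $\Sigma\succeq0$ by the Schur product theorem. Its diagonal entries equal $\sinh c=1$.

Let $(p,q)$ be the vector of signs of a centered Gaussian vector with covariance $\Sigma$. The Gaussian arcsine identity gives

$$\mathbb E[p_iq_j]=\frac2\pi\arcsin\big(\sin(cY_{ij})\big)=\frac{Y_{ij}}K .$$

Since $Y$ is skew-symmetric, a uniform choice among the four states of Lemma 3 has mean flow $\delta\gamma_{ij}Y_{ij}/K$. This proves (5). By convexity, (5) implies the second inclusion in (6).

Finally, the periodic extension of $r$ is continuous because $r(\pm\phi)=0$, so it equals its absolutely convergent Fourier series. For every feasible $\theta$,

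$$\Gamma g(M^\top\theta)=\bar g\,\Gamma M^\top(\theta/\phi)+\sum_kb_k\,\Gamma\sin\big(M^\top(k\pi\theta/\phi)\big).$$

By (2), this flow lies in the convex set $\mathcal R$. □

**Remark 1.** Given a point of P1, use the first rounding with probability $1/C$ and the second otherwise. The result always satisfies the cycle constraints and line limits, and its mean flow is $f/C$. In particular, $\max_{u\in\mathcal U}y^\top u$ has a randomized polynomial-time $C$-approximation in expectation, up to numerical precision. Adding valid convex constraints to $\mathcal R$ preserves (6).

### B. Necessity of a Constant Loss

The next result applies to all laws in Section II-D.

**Proposition 2.** Let $g$ be strictly concave on $[0,\phi]$. There is $\epsilon_0>0$, depending only on $g$, such that approximating $\max_{u\in\mathcal U}y^\top u$ within a factor $1+\epsilon_0$ is NP-hard for rational $\gamma$ and $y$.

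*Proof.* Scale to $\phi=\bar g=1$. There are constants $c_1>c_2$ such that, for a multigraph $H$ with $m$ edges, it is NP-hard to distinguish $\operatorname{maxcut}(H)\ge c_1m$ from $\operatorname{maxcut}(H)\le c_2m$ [19]. Put

$$\nu=g(\tfrac12)-\tfrac12>0,\qquad\eta=\nu(c_1-c_2)/8 .$$

Add four nodes $a,b,a',b'$ to $H$, and a separate node $t$ for each edge $\{i,j\}$ with $i<j$. Write $[kl]=g(\theta_k-\theta_l)$, and associate with this edge the function

$$\begin{aligned}
J_{ij}={}&W_1\big([ab]+[a'b']\big)+W_2\big([bi]+[ia']+[bj]+[ja']\big)\\
&+(1+\nu)\big([bi]+[ja']\big)+[it]+[tj],
\end{aligned}$$

where all variables lie in $[0,1]$.

The coefficient of $W_1$ attains its maximum, $2$, only when $\theta_a=\theta_{a'}=1$ and $\theta_b=\theta_{b'}=0$. At these values, strict concavity shows that the coefficient of $W_2$ attains its maximum, $-2$, only when $\theta_i,\theta_j\in\{0,1\}$.

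For such $\theta_i,\theta_j$, the maximum of $[it]+[tj]$ over $\theta_t$ is $-1$, $0$ or $1+2\nu$, according as $\theta_i-\theta_j$ is $-1$, $0$ or $1$. Thus, when both coefficients are maximal,

$$\max_{\theta_t}J_{ij}=J_0+\nu|\theta_i-\theta_j|,\qquad J_0=2W_1-2W_2-1-\nu. \tag{7}$$

Let $\hat\theta_i\in\{0,1\}$ be nearest to $\theta_i$. We claim that $W_2$ and then $W_1$ can be chosen, depending only on $g$, so that everywhere

$$J_{ij}\le J_0+\nu|\hat\theta_i-\hat\theta_j|+\eta. \tag{8}$$

First fix the four common variables as above. By continuity, (8) holds with $\eta/2$ near binary $(\theta_i,\theta_j)$ for every $W_2\ge0$. By compactness, it holds elsewhere for a large integer $W_2$. Uniform continuity then gives (8) near the fixed values of the common variables, and a large integer $W_1$ gives it elsewhere. We may also take $J_0>0$.

Order the nodes with $a,b$ first and $a',b'$ last, keeping the order of $H$ and placing each $t$ between its $i$ and $j$. Every term $[kl]$ then has $k$ before $l$. Let $y_k$ be minus the position of $k$. On the complete graph on these nodes,

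$$y^\top u=\sum_{k\text{ before }l}\gamma_{kl}(y_k-y_l)[kl],$$

and the feasible $\theta$ form the unit cube, up to a common shift.

We can therefore choose positive rational weights of polynomial size, tiny on unused pairs, such that $y^\top u$ is uniformly within $\eta m$ of $\sum J_{ij}$. By (7) and (8),

$$\Big|\max_{u\in\mathcal U}y^\top u-J_0m-\nu\operatorname{maxcut}(H)\Big|\le2\eta m .$$

The optimal values in the two cases are $\Theta(m)$ and are separated by at least $4\eta m$. □

## IV. Relaxations That Drop the Cycle Constraints

Here we compare the hull with the classical flow set $\bar g\mathcal B$ and with the *line-by-line relaxation* $\mathcal Q$. The latter consists of all $\Gamma x$ for which there is $v\in\mathbb R^n$ such that each pair $(v_i-v_j,x_{ij})$ lies in the convex hull of the graph of $g$. By (3), that hull contains $(0,\pm\delta)$. Together with $|r|\le\omega$, this gives

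$$\delta\mathcal B\subseteq\mathcal Q\subseteq\bar g\mathcal L+\omega\mathcal B. \tag{9}$$

Define $\Lambda_n=\frac2\pi(2+\ln n)$ and $\mu=\min\{2\sqrt{2d},\,K\Lambda_n\}$.

**Proposition 3.** On every network,

$$\delta M\mathcal B\subseteq\mu\operatorname{conv}\mathcal U. \tag{10}$$

Hence the classical NFP has gap at most $\mu\bar g/\delta$, and $\mathcal Q$ has gap at most $1+12\mu$. On planar networks, moreover,

$$\delta\mathcal B\subseteq4\operatorname{conv}\mathcal F. \tag{11}$$

*Proof.* Orient the edges with out-degrees at most $d$, and fix signs $x_{ij}\in\{-1,1\}$. Draw independent uniform signs $q_j$. Let $S_i$ be the sum of $x_{ij}q_j$ over the edges leaving $i$, padded with further independent signs to exactly $d$ terms. Put $p_i=\operatorname{sgn}S_i$, breaking ties independently.

For an edge oriented from $i$ to $j$, symmetry gives

$$\mathbb E[p_iq_j]=x_{ij}\,\mathbb E|S_i|/d .$$

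Also, $\mathbb E[p_jq_i]=0$, because $p_j$ does not depend on $q_i$. Khintchine's inequality [20] gives $\mathbb E|S_i|\ge\sqrt{d/2}$. By Lemma 3, $\delta\Gamma x\in2\sqrt{2d}\operatorname{conv}\mathcal F$ for every vertex $\Gamma x$ of $\mathcal B$. For planar graphs, pad to three terms. Then $\mathbb E|S_i|=3/2$, which gives (11).

For the logarithmic bound, fix $y\in\mathbb R^n$, and let $z_i\in\{1,\dots,n\}$ be distinct ranks that increase with $y_i$. The flow $\Gamma\operatorname{sgn}(M^\top z)$ maximizes $y^\top Mf$ over $\mathcal B$. For integers $|m|<n$, the discrete sine expansion reads

$$\operatorname{sgn}m=\frac2n\sum_{\substack{1\le k<n\\k\text{ odd}}}\cot\frac{k\pi}{2n}\,\sin\frac{k\pi m}n .$$

Its coefficients are positive, and their sum is at most $\frac4\pi\sum_{k<n,\ k\text{ odd}}1/k\le\Lambda_n$. By (2), the maximizing flow lies in $\Lambda_n\mathcal S$. Since $y$ was arbitrary,

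$$M\mathcal B\subseteq\Lambda_nM\mathcal S. \tag{12}$$

Now (5) completes the proof of (10). The bound for $\mathcal Q$ follows from (5), (9) and Lemma 1. □

The logarithm cannot be removed.

**Proposition 4.** Suppose $A<\infty$. There are networks on $n\to\infty$ nodes for which the gaps of $\bar g\mathcal B$ and $\mathcal Q$ are at least

$$(1-o(1))\frac{2\bar g}{\pi A}\ln n\qquad\text{and}\qquad(1-o(1))\frac{2\delta}{\pi A}\ln n,$$

respectively.

*Proof.* Let $m=n/\ln n$ and $w_k=(1-1/m)^k/k$. Then $\sum_{k\ge1}w_k=\ln m$ and $\sum_{k\ge1}kw_k=m-1$. Take the complete graph with $\gamma_{ij}=w_{j-i}/(j-i)$ for $i<j$, and let $y_i=-i$. Define

$$h(\mathcal X)=\max_{\Gamma x\in\mathcal X}y^\top M\Gamma x=\max_{\Gamma x\in\mathcal X}\sum_{i<j}w_{j-i}x_{ij}.$$

First,

$$h(\mathcal B)=\sum_{k<n}(n-k)w_k\ge n\ln m-m .$$

For $\mathcal L$, we may take $v\in[0,1]^n$. Then $\sum_i(v_i-v_{i+k})\le k$, so $h(\mathcal L)\le m$.

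For $\mathcal S$, let $z\in\mathbb C^n$ and $\hat z(t)=\sum_jz_je^{\mathrm ijt}$. Then

$$\sum_{i<j}w_{j-i}\operatorname{Im}(z_i\bar z_j)=\frac1{2\pi}\int_0^{2\pi}|\hat z(t)|^2\sum_{k\ge1}w_k\sin(kt)\,dt\le\frac\pi2\|z\|_2^2,$$

because the inner sum equals $-\arg(1-(1-1/m)e^{\mathrm it})$. Decomposing $Z$ into rank-one matrices gives $h(\mathcal S)\le\pi n/2$.

By Proposition 1,

$$h(\mathcal F)\le\bar gm+\pi An/2=(1+o(1))\pi An/2. \tag{13}$$

Both claims follow, the second by (9). □

## V. Arbitrarily Accurate Relaxations for Planar Networks

We now convexify whole neighborhoods instead of single lines. Fix an integer $D\ge1$. For a node $o$, let $\mathcal G_o$ be the subgraph induced by the ball of radius $D$ around $o$. Let $\Theta_o$ be the set of vectors $\theta$ on this ball with $\theta_o=0$ and $|\theta_i-\theta_j|\le\phi$ on its edges.

Define $\mathcal H_D$ as the set of all $\Gamma x$ for which there is $v\in\mathbb R^n$ with the following property: for each $o$, some random $\theta\in\Theta_o$ satisfies

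$$\mathbb E[\theta_i-\theta_j]=v_i-v_j,\qquad\mathbb E[g(\theta_i-\theta_j)]=x_{ij} \tag{14}$$

on all edges of $\mathcal G_o$. This set is convex and contains $\mathcal F$.

A local state may deviate from its mean by an amount of order $D\phi$, which is too large for joining it to its neighbors. The next lemma reduces this deviation while nearly preserving the mean flows. Its implied constants are absolute.

**Lemma 4.** Let $\phi=1$, and let $\theta\in\Theta_o$ be random with mean $w$. There is a random vector $\hat\theta$, obeying the line limits of $\mathcal G_o$, such that at every node and edge

$$\Pr\big[|\hat\theta_i-w_i|>D^{3/4}\big]=O(D^{-1/4}),$$

$$\big|\mathbb E\,g(\hat\theta_i-\hat\theta_j)-\mathbb E\,g(\theta_i-\theta_j)\big|=O(\bar gD^{-1/4}).$$

*Proof.* Choose an odd integer $N\in[D^{3/4},D^{3/4}+2]$. Draw independent copies $\theta^{(1)},\dots,\theta^{(N)}$ of $\theta$, and independent offsets $s_k$ uniform on $[-3D,3D]$. Put

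$$\hat\theta_i=\operatorname*{median}_{1\le k\le N}\big(\theta_i^{(k)}+s_k\big).$$

Each argument changes by at most one along an edge, and hence so does the median.

Fix $i$, and let $X_k=\theta_i^{(k)}-w_i+s_k$. We have $|\theta_i^{(k)}-w_i|\le2D$. Given $\theta^{(k)}$, the variable $X_k$ is therefore uniform on an interval of length $6D$ that contains $[-D,D]$. This has two consequences:

1. The distribution function $G$ of $X_k$ is $1/(6D)$-Lipschitz, and $G(z)=\frac12+\frac z{6D}$ for $|z|\le D$.
2. Given $X_k=z\in[-D,D]$, the copy $\theta^{(k)}$ keeps its original distribution.

Let $J$ be the almost surely unique index of the median of the $X_k$. By the first property and Hoeffding's inequality,

$$\Pr\big[|X_J|>D^{3/4}\big]\le2e^{-D^{1/4}/18}=O(D^{-1/4}).$$

This proves the first claim.

The index $J$ is determined by $X_1,\dots,X_N$. By independence and the second property, $\theta^{(J)}$ has the distribution of $\theta$ conditionally on $|X_J|\le D$.

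If all other $X_k$ differ from $X_J$ by more than two, then $J$ is also the median index at a neighbor $j$. In that case,

$$\hat\theta_i-\hat\theta_j=\theta_i^{(J)}-\theta_j^{(J)} .$$

Otherwise, one of the two spacings next to the median of the independent uniform variables $G(X_k)$ is at most $1/(3D)$. A given spacing is at most $a$ with probability $1-(1-a)^N\le Na$. The exceptional event thus has probability at most $2N/(3D)=O(D^{-1/4})$. Since $|g|\le\bar g$, the second claim follows. □

**Proposition 5.** Let $\mathcal G$ be planar and $0<\epsilon\le1$.

(a) There is an absolute constant $c_3$ such that, if $D\ge c_3(\bar g/\delta)^4\epsilon^{-8}$, then

$$\operatorname{conv}\mathcal F\subseteq\mathcal H_D\subseteq(1+\epsilon)\operatorname{conv}\mathcal F .$$

(b) For fixed $g$ and $\epsilon$, one can construct in polynomial time a linear program with $O(n^2)$ variables and constraints whose projection $\mathcal P$ onto the flows satisfies

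$$\operatorname{conv}\mathcal F\subseteq\mathcal P\subseteq(1+\epsilon)\operatorname{conv}\mathcal F .$$

Its coefficients involve the weights and a fixed finite set of constants determined by $g$ and $\epsilon$.

*Proof.* (a) Scale to $\phi=1$, put $\kappa=\epsilon/4$, and let $\Gamma x\in(1-\kappa)\mathcal H_D$. By mixing the local states with the zero state, we may assume that (14) holds with $\|M^\top v\|_\infty\le1-\kappa$.

Draw a partition from (G1), and choose a node $o$ in each cluster. The cluster lies in $\mathcal G_o$, where the local state has mean $v_i-v_o$. Apply Lemma 4, add $v_o$, and restrict to the cluster. This defines $\hat\theta$ on all of $\mathcal V$.

Let $\rho_i$ be the distance from $i$ to the nearest endpoint of an edge joining two clusters, with $\rho_i=\infty$ if there is no such edge. Define

$$\tilde\theta_i=\operatorname{median}\{v_i-\kappa\rho_i,\ \hat\theta_i,\ v_i+\kappa\rho_i\}.$$

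If there is one cluster, then $\tilde\theta=\hat\theta$. Otherwise, all three arguments change by at most one along an edge inside a cluster, and $\tilde\theta=v$ at both ends of an edge between clusters. Thus $\tilde\theta$ always obeys all line limits.

Fix an edge $(i,j)$. Suppose that

$$\kappa\rho_i\ge D^{3/4}+3\qquad\text{and}\qquad|\hat\theta_i-v_i|\le D^{3/4}.$$

Then $j$ lies in the same cluster, and $|\hat\theta_j-v_j|\le D^{3/4}+2\le\kappa\rho_j$. Hence $\tilde\theta=\hat\theta$ at both endpoints. By (G1), the first condition fails with probability $O(D^{-1/4}/\kappa)$. Conditioning on the partition and applying Lemma 4, we obtain

$$\big|\mathbb E\,g(\tilde\theta_i-\tilde\theta_j)-x_{ij}\big|\le\eta,\qquad\eta=O(\bar gD^{-1/4}/\kappa),$$

with an absolute implied constant. By (11),

$$\Gamma x\in\operatorname{conv}\mathcal F+\eta\mathcal B\subseteq(1+4\eta/\delta)\operatorname{conv}\mathcal F .$$

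For large $c_3$, we have $4\eta/\delta\le\kappa$. Since $(1+\kappa)/(1-\kappa)\le1+\epsilon$, part (a) follows.

(b) Choose $D$ as in (a) for accuracy $\epsilon/2$. Choose an integer $q$ such that $g$ varies by at most $\epsilon\delta/8$ on intervals of length $\phi/q$. Let $\mathcal H_{D,q}\subseteq\mathcal H_D$ be obtained by restricting the local states to multiples of $\phi/q$, and put

$$\mathcal P=\mathcal H_{D,q}+(\epsilon\delta/8)\mathcal B .$$

Rounding a feasible state down to this grid preserves the line limits and changes each difference by at most $\phi/q$. Hence $\mathcal F\subseteq\mathcal P$. The upper inclusion follows from (a) and (11).

It remains to describe $\mathcal H_{D,q}$. Decompose each $\mathcal G_o$ using (G2). Each nodal variable has at most $2qD+1$ values. For every bag, introduce a probability distribution on its admissible assignments, and require adjacent bags to have equal marginals on their intersection. Sampling conditionally along the decomposition tree extends these marginals to a distribution on $\Theta_o$; this is the standard construction used in [5]. Every edge lies in a bag, so (14) is linear in the probabilities. There are $O(n^2)$ bags in total, each with a bounded number of assignments. □

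## VI. Convex Inner Approximations

We return to P0 with exact feasibility. For $0<\psi\le\phi$, write $\mathcal U(\psi)$, $\mathcal R(\psi)$, $\delta(\psi)$, and so on, for the objects defined with limit $\psi$. Call a convex set $\mathcal K$ *$\psi$-accurate* if

$$\mathcal U(\psi)\subseteq\mathcal K\subseteq\mathcal U(\phi).$$

If P0 is feasible with limit $\psi$, optimizing over $\mathcal K$ gives a feasible point of the original P0 whose cost is at most the optimum with limit $\psi$. The best attainable $\psi$ depends on the network.

**Proposition 6.** (a) On every network, $g(\psi_0)M\mathcal B$ is $\psi_0$-accurate for $\psi_0=\phi/(n-1)$.

Suppose now that the network admits some $\psi$-accurate convex set.

(b) The set $M\mathcal R(\lambda\psi)$ is $\lambda\psi$-accurate, where $\lambda=2/5$ for the sine law and $\lambda=C^{-\beta}$ for a power law.

(c) For a power law, the classical region with lowered capacities, $g(\psi')M\mathcal B$, is $\psi'$-accurate for

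$$g(\psi')=\frac{3^{1-1/\beta}-1}{4\mu}\,g(\psi).$$

*Proof.* (a) Clearly $\mathcal U(\psi_0)\subseteq g(\psi_0)M\mathcal B$. Let $u$ belong to the latter set, and extend $g$ to an odd increasing homeomorphism of $\mathbb R$. The convex function

$$\sum_{(i,j)}\gamma_{ij}\int_0^{\theta_i-\theta_j}g(x)\,dx-u^\top\theta \tag{15}$$

is coercive modulo common shifts. Its minimizer satisfies $u=M\Gamma g(M^\top\theta)$.

Separate the nodes at a level between two consecutive values of $\theta$. The net flow across this cut is at most $g(\psi_0)$ times its weight, so some edge of the cut has difference at most $\psi_0$. Consecutive values therefore differ by at most $\psi_0$, and the range of $\theta$ is at most $\phi$.

(b) The assumption gives $\operatorname{conv}\mathcal U(\psi)\subseteq\mathcal U(\phi)$. By Proposition 1,

$$\mathcal U(\lambda\psi)\subseteq M\mathcal R(\lambda\psi)\subseteq\Big(\frac{g(\lambda\psi)}{g(\psi)}+\frac{KA(\lambda\psi)}{\delta(\psi)}\Big)\operatorname{conv}\mathcal U(\psi).$$

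For a power law, the factor equals $\lambda^{1/\beta}C=1$. For the sine law, use (4), $\sin\psi\ge2\psi/\pi$, and $\delta(\psi)\ge\sin^3(\psi/3)\ge\psi^3/\pi^3$. The factor is then at most $\pi\lambda/2+2\zeta(3)K\lambda^3<1$.

(c) Equally spaced levels in (3) give $g(\psi')\le\delta(\psi)/\mu$. By (10),

$$\mathcal U(\psi')\subseteq g(\psi')M\mathcal B\subseteq\operatorname{conv}\mathcal U(\psi)\subseteq\mathcal U(\phi).\qquad\square$$

Thus, on planar gas and water networks, the capacity-lowering strategy of [1], with suitably chosen capacities, is optimal up to a constant among all convex inner approximations.

**Remark 2.** Part (b) can be used without knowing $\psi$. Assume that convex programs are solved exactly. Solve P1 with limits $\phi,\phi/2,\phi/4,\dots$, and test each solution for feasibility in P0 by minimizing (15). Stop at the first success or when P1 becomes infeasible. By (a) and (b), this takes $O(\log n)$ rounds.

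Suppose that a $\psi$-accurate set exists and that P0 is feasible with limit $\lambda\psi/2$. One of the limits in the sequence lies in $(\lambda\psi/2,\lambda\psi]$, and the procedure succeeds by that round. It returns a feasible point whose cost is at most the optimum with limit $\lambda\psi/2$.

## VII. Examples

The following two examples are analytical.

### A. Gas Ring

Consider a cycle with unit weights on the path $1,2,\dots,n$, and a weight tending to zero on $\{1,n\}$. We transfer flow from node $1$ to node $n$, with no other net injections. In the limit, the classical NFP permits a transfer of $\bar g$, while a steady state permits only $g(\phi/(n-1))$.

For a linear law, $\mathcal U$ is convex, so averaging cannot help and the ratio is $n-1$. For gas, a steady state transfers $\bar g/\sqrt{n-1}$. The four states of Lemma 3 with $\sigma_i=-i$, however, transfer $\delta\ge0.183\,\bar g$ on average, for every $n$. The intermediate injections vary between these states and have mean zero.

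### B. Electric Power Network

With unit voltage magnitudes, the usual semidefinite relaxation [6] sets $f_{ij}=\gamma_{ij}\operatorname{Im}W_{ij}$, where $W\succeq0$ has unit diagonal. We impose the line limits as $\operatorname{Re}W_{ij}\ge\cos\phi$.

With $\alpha=\sin^2(\phi/2)$, the matrix $W=(1-\alpha)\mathbf 1\mathbf 1^\top+\alpha Z$ is admissible for every $Z$ in the definition of $\mathcal S$. The relaxation therefore contains $\alpha\mathcal S$.

On the networks of Proposition 4, (12) gives $h(\mathcal S)\ge(1-o(1))\pi n/2$. By (13) and (4), the gap is at least $(1-o(1))\alpha/A$, which exceeds $2.5/\phi$ for large $n$. Thus the usual relaxation has unbounded gap as the limits tighten, and $\mathcal Q$ has unbounded gap as the network grows. The gap of $\mathcal R$ stays below 5.

## VIII. Concluding Remarks

For a Hölder continuous nonlinear law and a common line limit, one semidefinite program describes the convex hull of cycle-constrained flows up to a constant on every network. On planar networks, linear programs achieve any fixed accuracy. Nonlinearity also brings the hull of the injections within a logarithmic factor of the classical flow polytope, which explains why lowering capacities is close to the best convex restriction for gas and water. We leave open the optimal constants, line limits that differ by unbounded ratios, and networks with losses.
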